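\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\wt}{weight}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Roots-of-Unity Proof of the Quadrature Error Bound for Exact Privacy Accounting in the 2020 U.S.\ Census}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tabulations from the 2020 U.S.\ Census are protected by discrete Gaussian noise, and their exact privacy level is determined by the tail of a weighted sum of discrete Gaussian variables. Su, Su, and Wang showed that a sieved trapezoidal sum computes this tail to any prescribed tolerance. Their proof represents the tail as an integral and controls the quadrature error by estimating the integrand on a complex strip. In this paper, we give a self-contained proof, about one page long, that needs neither the integral nor the strip. By the classical aliasing identity, the trapezoidal sum is itself the probability of an event, and this event can differ from the tail event only beyond the truncation level. A single Chernoff bound therefore controls truncation and quadrature together. The proof covers the original truncation level, node count, and sieve, and it corrects the lower summation limit at lattice thresholds and at very negative thresholds.
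\end{abstract}

\section{Introduction}
\label{sec:intro}

Census counts are used to draw electoral districts and distribute public funds, so any noise added to them has a cost. For the 2020 Census, the U.S.\ Census Bureau obtained differential privacy by adding discrete Gaussian noise \cite{abowd,cks}. To know how little noise would suffice, one must compute the privacy loss accurately. This amounts to evaluating tail probabilities of weighted sums of independent discrete Gaussian variables \cite{ssw24}, with tolerances as small as $10^{-35}$.

Su, Su, and Wang \cite{ssw} made this computation practical for the Demographic and Housing Characteristics File. Their main theorem, which concludes Section~4 of \cite{ssw}, bounds the error of a trapezoidal sum from which most nodes have been sieved out. The proof truncates the tail, converts it into an integral, discretizes the integral, and discards nodes. Most of the work lies in the third step. It invokes the convergence theorem for the trapezoidal rule on analytic periodic functions \cite{tw}, bounds both factors of the integrand on a complex strip, and optimizes the width of the strip. Two properties of the discrete Gaussian are imported from \cite{cks,ssw24}. We know of no other proof of the theorem.

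There is an older way to analyze such sums. Sampling the characteristic function of an integer-valued variable at $N$ equally spaced points determines its distribution modulo $N$ exactly. This aliasing identity is standard in numerical inversion; see Abate and Whitt \cite{aw}, and Warr \cite[Lemma~2.2 and Theorem~2.3]{warr}, who bounds the error in a point mass by a tail probability and allows perturbed Fourier values. The closest precedent for our argument is due to Canonne, Kamath, and Steinke \cite{cks}, who apply the inverse discrete Fourier transform to a modular reduction of the discrete Gaussian privacy loss. Koskela et al.\ \cite{koskela} control the periodization error of a privacy accountant by Chernoff bounds, and Diakonikolas, Kane, and Stewart \cite{dks} discard negligible frequencies in learning sums of integer-valued variables.

\subsection{Contributions}

We show that aliasing makes the complex-analytic part of \cite{ssw} unnecessary. The tools we use are all classical. Our contribution is the resulting proof of Theorem~\ref{thm:main}, which has three features.

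\paragraph{One tail bound for truncation and quadrature.}
We compare the trapezoidal sum directly with the tail probability. Two inclusions between events replace the integral representation, the convergence theorem, the strip estimates, and the optimization. With truncation level $U$, the condition on the number of nodes becomes simply $N\ge 2U+1$, which is weaker than the condition in \cite{ssw}.

\paragraph{No imported estimates.}
The two properties of the discrete Gaussian that we need are each proved in a few lines. No lemma of \cite{ssw} or of the other cited works is assumed.

\paragraph{Validity at every threshold.}
The formula printed in \cite{ssw} includes an unwanted atom when the threshold is a lattice point, and it diverges as the threshold tends to $-\infty$. Adjusting the lower summation limit in these two cases gives a statement that holds for every real threshold.

\medskip
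Independently of the main proof, we also shorten the proof of the secondary result of \cite{ssw}, an Edgeworth bound of order $m^{-3/2}$.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} states the two facts about the discrete Gaussian, and Section~\ref{sec:form} sets up the numerical problem. Section~\ref{sec:method} derives the main theorem in three steps, whose proofs are in Appendices~\ref{app:prelim} and~\ref{app:method}. The Edgeworth bound is stated in Section~\ref{sec:gap} and proved in Appendix~\ref{app:gap}.

\section{Preliminaries}
\label{sec:prelim}

For $\sigma>0$, the discrete Gaussian distribution $\cN_\ZZ(0,\sigma^2)$ gives each $n\in\ZZ$ a mass proportional to $\ex^{-n^2/2\sigma^2}$. It is symmetric and integer-valued, so its characteristic function is real, even, and $2\pi$-periodic. We write $[N]=\{1,\dots,N\}$ and $\ii=\sqrt{-1}$. Empty sums are zero.

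\begin{lemma}
\label{lem:dg}
Let $Y\sim\cN_\ZZ(0,\sigma^2)$ and $f(u)=\EE\,\ex^{\ii uY}$. Then:
\begin{enumerate}
\item[(i)] $\EE\,\ex^{sY}\le \ex^{\sigma^2s^2/2}$ for all $s\in\RR$;
\item[(ii)] $0\le f\le1$, and $f$ is nonincreasing on $[0,\pi]$.
\end{enumerate}
\end{lemma}

Both parts are known. Part (i) appears in \cite{cks}, and the monotonicity in part (ii) appears in \cite{ssw24}. Appendix~\ref{app:prelim} gives complete proofs.

\section{Privacy Accounting Formulation}
\label{sec:form}

Let $X_i\sim\cN_\ZZ(0,\sigma_i^2)$, $i\in[m]$, be independent, and let $a_1,\dots,a_m$ be positive rationals. The task is to evaluate
\begin{equation}
\label{eq:task}
p(t_0)=\PP\Big(\sum_{i=1}^m a_iX_i>t_0\Big)
\end{equation}
with error at most $\Delta$. In the census application, $a_i=1/(\rho\sigma_i^2)$ for a total budget $\rho$, and the privacy profile is $\delta(\varepsilon)=p(\varepsilon/\rho-1)-\ex^{\varepsilon}p(\varepsilon/\rho+1)$ \cite[Proposition~3.3]{ssw}. We need no relation between $a_i$ and $\sigma_i$.

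Following \cite{ssw}, choose $L>0$ so that all $w_i=a_iL$ are integers. With $f_i$ the characteristic function of $X_i$, put
\[
X=\sum_{i=1}^m w_iX_i,\qquad V=\sum_{i=1}^m w_i^2\sigma_i^2,\qquad
\varphi(\zeta)=\EE\,\ex^{\ii\zeta X}=\prod_{i=1}^m f_i(w_i\zeta).
\]
Then $X$ is symmetric and integer-valued, and $p(t_0)=\PP(X\ge\lfloor t_0L\rfloor+1)$.

\section{Method}
\label{sec:method}

The algorithm below is that of \cite{ssw}; only its analysis changes. Fix $0<\Delta<8$, so that $\log(8/\Delta)>0$.

\paragraph{Step 1: Tail bound.}
Let $U\ge1$ be the least integer exceeding $\sqrt{2V\log(8/\Delta)}$.

\begin{proposition}
\label{prop:tail}
We have $\PP(X>U)=\PP(X<-U)\le\Delta/8$.
\end{proposition}

\paragraph{Step 2: The trapezoidal sum as a probability.}
Fix an integer $N\ge2U+1$ and nodes $\zeta_k=2\pi k/N$. For an integer $T$, define
\begin{equation}
\label{eq:F}
\wt(\zeta)=\sum_{t=T}^{U}\cos(\zeta t),\qquad F(\zeta)=\frac1{2\pi}\wt(\zeta)\,\varphi(\zeta).
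\end{equation}
The next proposition takes the place of Steps 2 and 3 of \cite{ssw}.

\begin{proposition}
\label{prop:alias}
If $T>U-N$, then
\begin{equation}
\label{eq:alias}
\frac{2\pi}{N}\sum_{k=1}^N F(\zeta_k)=\PP\big(X\in\{T,\dots,U\}+N\ZZ\big),
\end{equation}
and this probability is within $\Delta/8$ of $\PP(X\ge T)$.
\end{proposition}

\paragraph{Step 3: The sieve.}
Let $r_i$ be the number of indices $j$ with $(w_j,\sigma_j)=(w_i,\sigma_i)$. For each $i$, take any radius $\zeta^{(i)}\ge0$ with $f_i(w_i\zeta^{(i)})^{r_i}\le\Delta/(8U)$, or $\zeta^{(i)}=\infty$ if there is none. The surviving nodes are
\begin{equation}
\label{eq:C}
\cC=\Big\{k\in[N]:\ \dist\Big(\zeta_k,\frac{2\pi}{w_i}\ZZ\Big)\le\zeta^{(i)}\ \text{ for all } i\in[m]\Big\}.
\end{equation}
Algorithm~1 of \cite{ssw} returns a set of this form, with or without its shortcut for repeated summands.

\begin{proposition}
\label{prop:sieve}
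For $k\in[N]\setminus\cC$, we have $0\le\varphi(\zeta_k)\le\Delta/(8U)$.
\end{proposition}

The three steps combine to give the main theorem.

\begin{theorem}[Su, Su, and Wang \cite{ssw}, with the lower limit corrected]
\label{thm:main}
Let $t_0\in\RR$ and $T=\max\{\lfloor t_0L\rfloor+1,\,-U\}$. For every $N\ge2U+1$, with $F$ and $\cC$ given by \eqref{eq:F} and \eqref{eq:C},
\[
\bigg|\PP\Big(\sum_{i=1}^m a_iX_i>t_0\Big)-\frac{2\pi}{N}\sum_{k\in\cC}F(\zeta_k)\bigg|\le\frac{5\Delta}{8}<\Delta .
\]
Moreover, for $T\le U$ and $\zeta\notin2\pi\ZZ$,
\begin{equation}
\label{eq:closed}
\wt(\zeta)=\frac{\sin((U+\frac12)\zeta)-\sin((T-\frac12)\zeta)}{2\sin(\zeta/2)}
=\frac12\Big[\cos T\zeta+\cos U\zeta+\cot\frac\zeta2\,(\sin U\zeta-\sin T\zeta)\Big].
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:tail}, $0\le p(t_0)-\PP(X\ge T)\le\PP(X<-U)\le\Delta/8$. By Proposition~\ref{prop:alias}, the sum over all $N$ nodes is within $\Delta/8$ of $\PP(X\ge T)$. Since $|\wt(\zeta)|\le2U+1\le3U$, Proposition~\ref{prop:sieve} shows that the discarded nodes contribute at most $3\Delta/8$ in absolute value. These errors add up to $5\Delta/8$.

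For \eqref{eq:closed}, sum the identity $2\sin(\zeta/2)\cos(\zeta t)=\sin((t+\frac12)\zeta)-\sin((t-\frac12)\zeta)$ over $t$ and apply the addition formula.
\end{proof}

\paragraph{Comparison with the original statement.}
Our $U$ is the one in \cite{ssw}. The node condition there is $N\ge2(U+1)+x\log(2x)$ for a certain $x>0$, and it implies ours because $x\log(2x)\ge-1/(2\ex)$. The lower summation limit there is $\lceil t_0L\rceil$. This equals $T$ except in the following two cases, and in each of them some correction is necessary.

First, suppose that $t_0L$ is an integer. Then the limit $\lceil t_0L\rceil$ includes the atom at the threshold. At $t_0=0$, our three steps show that the printed sum is within $\Delta/2$ of $\PP(X\ge0)$. It therefore misses $p(0)$ by at least $\PP(X=0)-\Delta/2$, which exceeds $\Delta$ when $\Delta$ is small.

Second, suppose that $\lceil t_0L\rceil<-U$. The proof in \cite{ssw} tacitly excludes this case when it bounds the cosine sum by $2U$. As $t_0\to-\infty$ the printed sum diverges: the node $k=N$ always survives and contributes $(U-\lceil t_0L\rceil+1)/N$, while the other terms stay bounded by \eqref{eq:closed}. For $\Delta\le1$, the cutoff at $-U$ can still be omitted as long as the cosine sum has at most $N$ terms. Indeed, Proposition~\ref{prop:alias} applies, and Lemma~\ref{lem:dg}(i) with $s\to0$ gives $\EE X^2\le V$. At a discarded node we thus have
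\[
7/8\le1-\varphi(\zeta_k)=2\,\EE\sin^2(\zeta_kX/2)\le2V\sin^2(\zeta_k/2),
\]
so \eqref{eq:closed} gives $|\wt(\zeta_k)|\le\sqrt{16V/7}\le U$, and the proof goes through unchanged.

\section{Approximation Gap from the Continuous Gaussian}
\label{sec:gap}

This section is not needed for Theorem~\ref{thm:main}. Let $X_1,\dots,X_m$ be independent copies of $Y\sim\cN_\ZZ(0,\sigma^2)$, and put
\[
\kappa_2=\EE Y^2,\quad K_r=\EE|Y|^r/\kappa_2^{r/2},\quad \lambda_4=K_4-3,\quad B_m=\sqrt{m\kappa_2},\quad S_m=B_m^{-1}\sum_{i=1}^m X_i .
\]
The second theorem of \cite{ssw} bounds the local Edgeworth error
\[
R_m=\sup_{y\in\ZZ/B_m}\bigg|\PP(S_m=y)-\frac{\ex^{-y^2/2}}{B_m\sqrt{2\pi}}\Big(1+\frac{\lambda_4}{24m}(3-6y^2+y^4)\Big)\bigg| .
\]
We keep the standard splitting of the inversion integral used there. Because the characteristic function is nonnegative, real inequalities can replace the complex Taylor remainders.

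\begin{theorem}
\label{thm:edge}
Let $0\le A\le\pi B_m$ and $\eta=A^2/(2m)<1$. Put $v=v(\zeta)=K_4\zeta^4/(24m)$ and
\[
g(\zeta)=\ex^{-\zeta^2/2}\Big(1+\frac{\lambda_4\zeta^4}{24m}\Big),\qquad
\Lambda(\zeta)=\frac{\zeta^4}{8m(1-\eta)}+\frac{K_6\zeta^6}{720m^2}+(\ex^v-1-v).
\]
Then
\begin{equation}
\label{eq:edge}
R_m\le\frac1{\pi B_m}\int_A^\infty g(\zeta)\,d\zeta+\frac1{\pi B_m}\int_0^A\ex^{-\zeta^2/2}\Lambda(\zeta)\,d\zeta+\exp\Big(-\frac{A^2}2+\frac{K_3A^3}{6\sqrt m}\Big).
\end{equation}
In particular, $R_m\le Cm^{-3/2}$ for all $m$, where $C$ depends only on $\sigma$.
\end{theorem}

For $A=c\sqrt{\log m}$, each term of \eqref{eq:edge} is at most the corresponding term of the explicit bound in \cite[Section~6]{ssw}. The first terms are equal. In the notation used there, $\eta\le U^m(c)<1$, the quantity $\Lambda_5'$ dominates the first two summands of $\Lambda$, and
\[
\Lambda_6'+\Lambda_7'\ge v^2/2+\ex^{v(A)}v^3/6\ge\ex^v-1-v\qquad\text{on }[0,A].
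\]
In the last term, our constant $1/6$ replaces $4(\cos\theta_0-1+\theta_0^2/2)/\theta_0^3$, where $\theta_0\in(\pi,2\pi)$. This is at least $(1-4/\pi^2)/\pi>1/6$. The condition $A\le\pi B_m$ is not displayed in \cite{ssw}, but it is used there when $[0,\pi B_m]$ is split at $A$. It follows from $\eta<1$ whenever $\kappa_2\ge2/\pi^2$.

\section{Discussion}

The proof explains why about $2U$ nodes suffice: $2U+1$ is the least modulus that separates the integers in $[-U,U]$. It also shows how little is required of the noise. Step~2 uses only symmetry, integrality, and the tail bound, while Step~3 uses only that the characteristic functions decrease in absolute value away from their peaks. The same analysis therefore applies to other integer-valued variables with these properties. As in \cite{ssw}, the guarantee concerns exact evaluation of $F$, and rounding errors must be budgeted separately.

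\clearpage
\appendix
\begin{center}
{\Large Supplementary Materials}
\end{center}

\section{Proof of Lemma \ref{lem:dg}}
\label{app:prelim}

For (i), we use the usual Poisson summation argument. Completing the square gives
\[
\EE\,\ex^{sY}=\ex^{\sigma^2s^2/2}\,\frac{\Theta(\sigma^2s)}{\Theta(0)},\qquad \Theta(x)=\sum_{n\in\ZZ}\ex^{-(x-n)^2/2\sigma^2}.
\]
The smooth $1$-periodic function $\Theta$ has Fourier coefficients $\int_\RR\ex^{-x^2/2\sigma^2}\ex^{-2\pi\ii kx}\,dx>0$. Hence $\Theta(x)$ is at most their sum, which is $\Theta(0)$.

For (ii), we use the easy half of the textbook proof of Jacobi's triple product identity \cite[Chapter~14]{apostol}. Put $q=\ex^{-1/2\sigma^2}$ and expand
\[
P(z)=\prod_{j\ge1}(1+q^{2j-1}z)(1+q^{2j-1}z^{-1})=\sum_{n\in\ZZ}c_nz^n,
\]
which converges absolutely for $z\ne0$. Shifting $j$ shows that $P(z)=qzP(q^2z)$. Thus $c_{n+1}=q^{2n+1}c_n$ for all $n\in\ZZ$, that is, $c_n=c_0q^{n^2}$. The constant $c_0$ cancels in
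\[
f(u)=\frac{P(\ex^{\ii u})}{P(1)}=\prod_{j\ge1}\frac{1+2q^{2j-1}\cos u+q^{4j-2}}{(1+q^{2j-1})^2}.
\]
Each factor lies in $[0,1]$ and decreases on $[0,\pi]$. \qed

\section{Proofs for Section \ref{sec:method}}
\label{app:method}

\subsection{Proof of Proposition \ref{prop:tail}}

Take $s=U/V$. Markov's inequality, independence, and Lemma~\ref{lem:dg}(i) give
\[
\PP(X>U)\le\ex^{-sU+Vs^2/2}=\ex^{-U^2/2V}\le\Delta/8 .
\]
The two tails are equal by symmetry. \qed

\subsection{Proof of Proposition \ref{prop:alias}}

By symmetry, $\cos(\zeta t)\varphi(\zeta)=\EE\cos(\zeta(X-t))$. For an integer $n$, the average of $\cos(\zeta_kn)$ over $k\in[N]$ is $1$ if $N$ divides $n$, and $0$ otherwise. Therefore
\[
\frac{2\pi}N\sum_{k=1}^NF(\zeta_k)=\sum_{t=T}^U\PP(X\in t+N\ZZ).
\]
The events on the right are disjoint because $U-T<N$. Their union is $E=\{X\in\{T,\dots,U\}+N\ZZ\}$, which proves \eqref{eq:alias}.

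If $X\ge T$ and $E$ fails, then $X>U$. If $X<T$ and $E$ holds, then $X\le U-N<-U$. Hence
\[
-\PP(X>U)\le\PP(E)-\PP(X\ge T)\le\PP(X<-U),
\]
and Proposition~\ref{prop:tail} finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop:sieve}}

If $k\notin\cC$, then for some $i$ the number $u=\dist(w_i\zeta_k,2\pi\ZZ)$ satisfies $w_i\zeta^{(i)}<u\le\pi$. All factors of $\varphi(\zeta_k)$ lie in $[0,1]$, and at least $r_i$ of them equal $f_i(u)$. By Lemma~\ref{lem:dg}(ii),
\[
0\le\varphi(\zeta_k)\le f_i(u)^{r_i}\le f_i(w_i\zeta^{(i)})^{r_i}\le\Delta/(8U).
\]
This step is the same as in \cite{ssw}, and it completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:edge}}
\label{app:gap}

We first check that $\lambda_4\ge0$, so that $g\ge0$, by the rotation argument of Regev and Stephens-Davidowitz \cite{rs}. Let $Y'$ be an independent copy of $Y$. The pair $(Y+Y',Y-Y')$ has mass proportional to $\ex^{-(s^2+d^2)/4\sigma^2}$ on integer pairs $(s,d)$ of equal parity. Given the parity, its coordinates are thus independent and identically distributed. By Jensen's inequality,
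\[
2(K_4-1)\kappa_2^2=\EE\big[(Y+Y')^2(Y-Y')^2\big]\ge(2\kappa_2)^2 ,
\]
so $K_4\ge3$.

Let $\psi(\zeta)=f(\zeta/B_m)^m$. By Fourier inversion, the difference in the definition of $R_m$ equals
\[
\frac1{\pi B_m}\bigg(\int_0^{\pi B_m}\psi(\zeta)\cos(\zeta y)\,d\zeta-\int_0^\infty g(\zeta)\cos(\zeta y)\,d\zeta\bigg).
\]
Lemma~\ref{lem:dg}(ii) gives $0\le\psi\le\psi(A)$ on $[A,\pi B_m]$, so
\[
R_m\le\frac1{\pi B_m}\int_A^\infty g\,d\zeta+\frac1{\pi B_m}\int_0^A|\psi-g|\,d\zeta+\psi(A).
\]
From $\cos x\le1-x^2/2+|x|^3/6$ and $0\le f\le\ex^{f-1}$, we see that $\psi(A)$ is at most the last term of \eqref{eq:edge}.

For $\zeta\in[0,A]$, put $u=1-f(\zeta/B_m)$, $b=\zeta^4/(8m)$, and $h=K_6\zeta^6/(720m^2)$. The alternating Taylor bounds for the cosine give
\[
0\le u\le\frac{\zeta^2}{2m}\le\eta,\qquad v-h\le\frac{\zeta^2}2-mu\le v .
\]
In particular, $mu^2/2\le b$. Using $-u-\frac{u^2}{2(1-u)}\le\log(1-u)\le-u$ and $\ex^x\ge1+x$, we obtain
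\[
1+v-h-\frac b{1-\eta}\le\ex^{\zeta^2/2}\psi(\zeta)\le\ex^v .
\]
Since $\ex^{\zeta^2/2}g(\zeta)=1+v-b$, it follows that $|\psi-g|\le\ex^{-\zeta^2/2}\Lambda$ on $[0,A]$. This proves \eqref{eq:edge}.

Finally, take $A=2\sqrt{\log m}$. For large $m$ we have $A\le\pi B_m$, $\eta\le1/2$, and $v(A)\le1$. Then $\Lambda(\zeta)=O((\zeta^4+\zeta^8)/m)$ on $[0,A]$. Also, $g(\zeta)=O(\ex^{-\zeta^2/4})$ uniformly in $m$, and $\ex^{-A^2/4}=1/m$. Both integrals in \eqref{eq:edge} are therefore $O(1/m)$, and the last term is $O(m^{-2})$. Hence $R_m=O(m^{-3/2})$, and enlarging $C$ covers the finitely many remaining values of $m$. \qed

\end{document}
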